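# On the Sample Complexity of Comparative Deep Generative Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Comparative Deep Generative Models (DGMs) describe a target and a background data set with one decoder. The decoder has $p$ background and $q$ salient inputs, and the salient inputs are set to zero for the background. When it is an injective ReLU network, the two data distributions are known to determine both latent subspaces. We ask how many samples this takes. In the worst case, the number is at least exponential in $q$, because a decoder can tell which data set it is generating from the size of its salient input. For every rotation of the latent space, we construct an invertible ReLU network of constant depth and distortion that preserves the background distribution and applies the rotation to all but a fraction $5e^{-q/7}$ of the target. We then determine what a shared decoder does enforce. Two $L$-Lipschitz generators can be merged into one $L$-Lipschitz decoder, up to exponentially rare events, when $L$ exceeds an explicit optimal transport ratio, and not when $L$ is below it. Finally, with $q'\ge q$ fitted salient variables, the worst-case entanglement equals $\min\{4p,\,L^2q'-q\}+o(q')$. Entanglement below this level can escape exponentially many samples, while entanglement above it is exposed by one noiseless sample from each data set.

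## 1. Introduction

Deep Generative Models (DGMs) are a common tool for comparing populations, such as perturbed and unperturbed cells (Abid and Zou, 2019; Weinberger et al., 2023). In *contrastive analysis*, background variables $z$ describe the variation common to both populations, and salient variables $s$ describe the variation found only in the target. Scientific conclusions are drawn from this division, so it matters whether the data determine it.

Lopez et al. (2024) proved that they do, provided that the mixing function is injective and piecewise affine. Each data distribution identifies its own latent variables up to a rotation. The two rotations must then agree, because the latent support of the background lies inside that of the target. The same authors observed that disentanglement deteriorates when the salient dimension is overestimated, and left the theory of regularization open.

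The inclusion of supports hides a large distance. A typical target sample has $|s|\approx\sqrt q$, while every background sample has $s=0$. We therefore ask: *at a realistic sample size, how much does the background data set constrain the way a shared decoder represents the target?*

We give three answers. First, it may not constrain the rotation at all until the sample size is exponential in $q$. This holds with known dimensions, without noise, and for invertible networks of constant depth and distortion. Second, a Lipschitz decoder couples two generators through a single number, which we express as an optimal transport problem. Third, we compute the largest entanglement compatible with a given Lipschitz constant, including its leading constant. To the best of our knowledge, these are the first sample complexity bounds for disentanglement in non-linear comparative DGMs.

Section 2 recalls the model. Section 3 presents the lower bound, Section 4 the threshold for sharing a decoder, and Section 5 the effect of misspecified dimensions. Related work is discussed in Appendix A, and the proofs follow in Appendices B–D.

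## 2. Background

We write $|\cdot|$ for the Euclidean norm, $|\cdot|_1$ for the $\ell_1$ norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$ for a random vector $X$, and $t_+=\max(t,0)$. Total variation distance is denoted TV. Piecewise affine maps are continuous and have finitely many pieces. They are exactly the maps computed by ReLU networks (Arora et al., 2018).

### 2.1 Comparative Deep Generative Models

**Contrastive Analysis.** Let $z\sim\mathrm{Normal}(0,I_p)$ and $s\sim\mathrm{Normal}(0,I_q)$ be independent, and let $f:\mathbb R^{p+q}\to\mathbb R^d$ be injective and piecewise affine. Target samples are distributed as $f(z,s)$ and background samples as $f(z,0)$. Our lower bounds also hold when these vectors pass through any fixed noise model, such as Gaussian, Poisson or negative binomial noise.

A learned model has standard Gaussian latent variables $\tilde z\in\mathbb R^{p'}$ and $\tilde s\in\mathbb R^{q'}$, with $p'\ge p$ and $q'\ge q$. Following Lopez et al. (2024), we write its mixing function as $\tilde f=f\circ v$ and study the reparameterization
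$$v=(v_z,v_s):\mathbb R^{p'}\times\mathbb R^{q'}\to\mathbb R^p\times\mathbb R^q .$$
The model is *subspace disentangled* if $v_z$ depends only on $\tilde z$ and $v_s$ only on $\tilde s$. When $f$ is a linear isometry, $v$ and $\tilde f$ have the same Lipschitz constant.

**Multi-group Analysis.** Here each group has private variables, and the two data sets are distributed as $f(z,t^1,0)$ and $f(z,0,t^2)$.

### 2.2 Identifiability for Piecewise Affine Mixing Functions

Suppose that $p'=p$ and $q'=q$, that $\tilde f$ is injective and piecewise affine, and that it reproduces both data distributions exactly. Building on Kivva et al. (2022), Lopez et al. (2024, Theorem 1 and its proof) show that $v$ is then a block-diagonal orthogonal matrix. With the target distribution alone, $v$ could be any element of $O(p+q)$. The role of the background is thus to reduce $O(p+q)$ to $O(p)\times O(q)$.

## 3. A Lower Bound on the Sample Complexity of Comparative Analysis

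### 3.1 Misfit and Entanglement

We need quantitative versions of both the hypothesis and the conclusion of the identifiability theorem.

**Definition 1 (Misfit).** The misfit of $v$ is the larger of two distances between distributions:
$$\delta(v)=\max\Big\{\mathrm{TV}\big(v(\tilde z,\tilde s),(z,s)\big),\ \mathrm{TV}\big(v(\tilde z,0),(z,0)\big)\Big\}.$$

Since $f$ is injective, these are also the distances between the noiseless data distributions. With or without noise, the two error probabilities of any test between $f$ and $f\circ v$ based on $N$ samples sum to at least $1-N\delta(v)$.

**Definition 2 (Entanglement).** The entanglement of $v$ is
$$\mathcal E(v)=\mathbb E\,|v_z(\tilde z,\tilde s)-v_z(\tilde z,0)|^2 .$$

This measures how far the true background variables move when the learned model removes the salient effect from a target sample. It vanishes under subspace disentanglement. It also bounds the variance of $v_z(\tilde z,\tilde s)$ that $\tilde z$ leaves unexplained.

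The following example shows the mechanism behind our results.

**Example 1 (Spare salient variables act as a switch).** Let $p'=p=q$ and $\tilde s=(s,u)$ with $u\in\mathbb R^k$. Let $g$ be the vector $z-s$ with each entry clipped to $[-2|u|_1,\,2|u|_1]$, and define
$$v(z,s,u)=(z-g,\ s+g).$$
This is a ReLU network with two hidden layers. On the background it returns $(z,0)$. On the target it returns $(s,z)$, exchanging the two blocks, except with probability at most
$$\frac{p}{(2\pi)^{k/2}\,\Gamma(k/2+1)} .$$

The calculation appears in Appendix B.1. One simulation of Lopez et al. (2024) has $p=q=5$, $k=10$ and 1,500 target samples. At these sizes $\delta(v)<4.3\times10^{-6}$. The complete data sets generated by the true model and by the exchanged model are then within total variation $0.007$.

### 3.2 Lower Bound for Invertible Mixing Functions and Known Dimensions

Neither spare variables nor a loss of injectivity is needed for this effect.

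**Theorem 1 (Every rotation is compatible with the background).** *There is an absolute constant $C$ with the following property. For all $p\ge1$, $q\ge2$ and $R\in O(p+q)$, there is a bijection $v$ of $\mathbb R^{p+q}$ such that:*

1. *$v$ and $v^{-1}$ are $C$-Lipschitz ReLU networks with at most eight hidden layers and $C(p+q\log q)$ units;*
2. *for some $Q\in O(p)$, we have $v(z,0)=(Qz,0)$ for all $z$;*
3. *$\mathbb P\big(v(z,s)\ne R(z,s)\big)\le\varepsilon_q:=5e^{-q/7}$.*

*In particular, $f\circ v$ reproduces the background distribution exactly, and $\delta(v)\le\varepsilon_q$.*

The proof appears in Appendix B.2. We factor $R$ into shears, and let one half of the salient variables turn on the shears that act on the other half. The main step is to build this gate with a Lipschitz constant independent of the dimension.

The exponential order in item 3 is optimal. Suppose that $p=q$, that $R$ exchanges the blocks, and that $v$ is $C$-Lipschitz and satisfies item 2. Then $v(z,s)=R(z,s)$ forces $|z|\le C|s|$, which fails with probability at least $\mathbb P(|z_1|>C|s_1|)^q$.

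Theorem 1 yields a minimax bound. We score an encoder $e:\mathbb R^d\to\mathbb R^p$ up to the ambiguity that the identifiability theorem allows:
$$\ell_f(e)=\min_{Q\in O(p)}\mathbb E\,|e(f(z,s))-Qz|^2 .$$
The encoder $e=0$ has loss $p$.

**Corollary 1 (Exponential sample complexity).** *Let $q\ge2$. For every $f$, there is $\tilde f=f\circ v$, with $v$ as in Theorem 1, such that every estimator $\hat e$ based on $N_t$ target samples and any number of background samples satisfies*
$$\max_{h\in\{f,\tilde f\}}\mathbb E_h\,\ell_h(\hat e)\ \ge\ \frac{\min(p,q)}{2}\Big(1-\sqrt{3\varepsilon_q}-N_t\varepsilon_q\Big).$$

Both $f$ and $\tilde f$ satisfy the assumptions of the identifiability theorem. Moreover, $v$ is an exact rotation on almost all of each data set. The obstruction therefore lies in the comparison of the two data sets, and it persists even if each has been identified up to rotation.

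**Regularization.** Common penalties ask that the encoded $\tilde z$ and $\tilde s$ be independent, that $\tilde z$ have the same law in both data sets, and that $\tilde s$ vanish on the background (Abid and Zou, 2019; Weinberger et al., 2022; Lopez et al., 2024). Encode noiseless data from $f$ with $\tilde f^{-1}$. The encoded background has exactly its prior distribution, and the encoded target is within total variation $\varepsilon_q$ of its prior. All three requirements thus hold up to $O(\varepsilon_q)$ in total variation, whatever $R$ is.

**Multi-group Analysis.** Apply $v$ to $(z,t^1)$ and leave $t^2$ unchanged. This preserves the law of the second group and applies $R$ to almost all of the first, so the construction carries over.

## 4. A Sharp Threshold for Sharing a Decoder

We now determine when one Lipschitz decoder can imitate two arbitrary generators. Let $\mu_0$ and $\mu_1$ be the standard Gaussian distributions on two distinct coordinate subspaces of $\mathbb R^n$. Let $\Delta$ be the number of coordinates active in exactly one of them. For a learned contrastive model, $\Delta=q'$. For a model of two groups, $\Delta$ is the total number of private variables.

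**Definition 3 (Transport ratio).** For Lipschitz maps $g_0,g_1:\mathbb R^n\to\mathbb R^d$, define
$$L_*(g_0,g_1)=\sup\frac{\|g_1(Y_1)-g_0(Y_0)\|}{\|Y_1-Y_0\|},$$
where the supremum is over all couplings of $Y_0\sim\mu_0$ and $Y_1\sim\mu_1$.

A decoder that equals $g_i$ on the whole support of $\mu_i$, for both $i$, must have Lipschitz constant at least $L_*$. Once exponentially rare events are discarded, this averaged condition is also sufficient.

**Theorem 2 (Merging two generators).** *Let $g_0$ and $g_1$ be $L$-Lipschitz, and set $\eta=|1-L_*/L|$.*

*(a) If $L>L_*$, there is an $L$-Lipschitz map $F:\mathbb R^n\to\mathbb R^d$ with*
$$\mu_0(F\ne g_0)+\mu_1(F\ne g_1)\le2e^{-\eta^2\Delta/32}.$$
*If $g_0$ and $g_1$ are piecewise affine, then for any $L'>L$ the same bound is attained by a piecewise affine $L'$-Lipschitz map.*

*(b) If $L<L_*$, then every $L$-Lipschitz map $F$ satisfies, with $\tau=\eta L\sqrt\Delta/4$,*
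$$\mu_0\big(|F-g_0|\le\tau\big)\cdot\mu_1\big(|F-g_1|\le\tau\big)\le e^{-\eta^2\Delta/64}.$$

The proof appears in Appendix C. A transport inequality shows that no coupling puts much mass on pairs that violate the Lipschitz condition. By duality, all such pairs can be removed by deleting a small part of each distribution. Kirszbraun's theorem then supplies the decoder.

The exponents depend on neither the number of shared variables nor the data dimension. Furthermore,
$$L_*\le\frac{\|g_0(Y_0)\|+\|g_1(Y_1)\|}{\sqrt\Delta},$$
so $L_*\to0$ as unused salient variables are added. With enough of them, a contrastive DGM can imitate any two separately trained generators without increasing their Lipschitz constant.

For linear maps the threshold can be computed. Let $g_0(\tilde z,\tilde s)=(z,s)$ keep the first $p$ coordinates of $\tilde z$ and the first $q$ of $\tilde s$. Let $g_1$ do the same and then exchange $z_i$ with $s_i$ for $i\le r$, where $r\le\min(p,q)$.

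**Corollary 2 (Threshold for exchanging variables).** *For these maps and $L\ge1$, we have $L_*\le L$ if and only if*
$$2r\Big(\sqrt{L^4+1}-L^2+1\Big)\le L^2q'-q .$$

When $p=q=q'$, the threshold for exchanging the two blocks entirely is
$$L_*=\sqrt{(9+2\sqrt{14})/5}\approx1.816 .$$
When $q'-q\ge2\sqrt2\,r$, every $L>1$ is above the threshold.

## 5. Impact of Misspecification and Lipschitz Regularization

The quantity $L^2q'-q$ in Corollary 2 turns out to govern all non-linear reparameterizations. Define
$$B=\min\{4p,\ L^2q'-q\}.$$

**Theorem 3 (Worst-case entanglement).**

*(a) Let $L\ge1$. Every $L$-Lipschitz $v$ with $\delta(v)<1$ satisfies*
$$\mathcal E(v)\le B+4L\lambda\sqrt{q'}+4\lambda^2,\qquad\text{where }\ \lambda=L\sqrt{8\log\tfrac1{1-\delta(v)}}.$$

*(b) Let $L>1$ and $\eta>0$. There are $c,C>0$, depending only on $L$ and $\eta$, such that whenever $q'\ge C$, some $L$-Lipschitz ReLU network $v$ satisfies*
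$$\mathcal E(v)\ge B-\eta q'\qquad\text{and}\qquad\delta(v)\le Ce^{-cq'} .$$
*Its depth is bounded by an absolute constant, and it has at most $C(p+q'^{\,3/2})$ units.*

The proof appears in Appendix D. The networks in (b) reverse the sign of about $B/4$ background variables on the target and leave them unchanged on the background. They fit both data sets, but associate each target sample with the wrong control state.

Theorem 3 describes an all-or-nothing transition. Below the level $B$, a model can be indistinguishable from the truth with exponentially many samples. If instead $\mathcal E(v)\ge B+\eta q'$, then (a) gives $\delta(v)\ge1-e^{-c'q'}$ for some $c'(L,\eta)>0$. One noiseless sample from each data set then separates the model from the truth with exponentially small error.

The decomposition
$$L^2q'-q=(L^2-1)\,q+L^2\,(q'-q)$$
separates the effects of the modeling choices. With the correct salient dimension, driving $L$ to one removes the entanglement to leading order. This guarantee does not require $v$ to be injective or piecewise affine. Each spare salient variable adds $L^2\ge1$ to the worst case, until it saturates at $4p$. Spare background variables add nothing, since $p'$ does not appear.

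## 6. Conclusion

The identifiability of piecewise affine comparative DGMs can rest on target samples of exponentially small probability. At subexponential sample sizes, what ties the data sets together is the regularity of the decoder, and we have determined the sharp form of this constraint for Lipschitz decoders. The results favor a small salient space together with control of the decoder.

These are worst-case statements. We do not claim that training finds the networks constructed here, or that they account for the leakage measured by Lopez et al. (2024). We also prove no matching upper bound on the number of samples needed to learn a general ReLU model. Finally, the invertible networks of Theorem 1 have an unoptimized Lipschitz constant, while the optimal networks of Theorem 3 are not injective. The sharp constant for invertible networks remains open.

# Appendices

## A. Related Work

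**Identifiability of Comparative Models.** The closest work is Lopez et al. (2024), whose setting we adopt. Their counterexamples to subspace identifiability fit the data exactly. One is a smooth twist, and the other is a discontinuous map that selects a spare salient variable according to the sign of $s$. Both precede ours in letting $s$ control the treatment of $z$, and both lie outside the class of ReLU networks. Wu (2026) extends piecewise affine identifiability to non-injective decoders with mixture priors. Moran and Krishnan (2026) identify shared and study-specific structure using anchor features. These results concern exact equality of distributions.

**Approximate Identifiability.** Buchholz and Schölkopf (2024) and Nelson et al. (2026) prove approximate recovery of representations for nearly isometric mixing functions. Theorem 3 concerns the alignment of two data sets, covers every $L>1$, and has a matching lower bound. Nielsen et al. (2025) show, for a family of softmax models, that close distributions can have dissimilar representations. The loss of overlap between treated and control populations in high dimension is a related difficulty in causal inference (D'Amour et al., 2021).

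**Origins of the Techniques.** Gottlieb et al. (2014) use a vertex cover to remove violations of a Lipschitz condition from a finite sample. Bhagoji et al. (2019) apply transport duality with a zero–one cost to adversarial classification. Deriving concentration from a transport inequality by conditioning is due to Marton (1986). Theorem 2 combines these ideas with Lipschitz extension. Theorem 1 uses the three-shear factorization of Paeth (1986) and additive coupling layers (Dinh et al., 2014). Approximating products together with their derivatives by ReLU networks, as in Appendix D, is standard (Gühring et al., 2020).

## B. Proofs for the Sample Complexity Lower Bound

We use two elementary facts. First, if $u\sim\mathrm{Normal}(0,I_k)$, then bounding the density on an $\ell_1$ ball gives
$$\mathbb P(|u|_1<t)\le\frac{(2t)^k}{k!\,(2\pi)^{k/2}} .\tag{1}$$
Second, a centered Gaussian vector $X$ satisfies $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$. By Cauchy–Schwarz, for every event $A$,
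$$\mathbb E\big[|X|^2\,\mathbf 1_A\big]\ge\Big(1-\sqrt{3\,\mathbb P(A^c)}\Big)\,\mathbb E|X|^2 .\tag{2}$$

### B.1 Calculation for Example 1

We have $v(z,s,u)=(s,z)$ unless $|u|_1<|z_i-s_i|/2$ for some $i$. The variable $z_i-s_i\sim\mathrm{Normal}(0,2)$ is independent of $u$, and $\mathbb E|z_i-s_i|^k=k!/\Gamma(k/2+1)$. Apply (1) conditionally on $z_i-s_i$, take expectations, and sum over $i$. ∎

### B.2 Proof of Theorem 1

**Lemma 1 (A dimension-free gate).** *Let $m\ge1$ and $r\le2m$. There is a $221$-Lipschitz ReLU network $G:\mathbb R^r\times\mathbb R^m\to\mathbb R^r$, with four hidden layers and $O(m\log(2m))$ units, such that $G(a,0)=0$ for all $a$, and*
$$G(a,w)=a\quad\text{whenever }|a|^2\le8m\text{ and }|w|_1\ge m/4 .$$

*Proof.* Put $c_j=2^j-1$, and let $J$ be the least integer with $T:=c_{J+1}\ge\sqrt{8m}$. For $\chi\in[0,1]$, define
$$\phi_+(t,\chi)=\sum_{j=0}^J\Big[(t-c_j)_+-(t-c_j-2^j\chi)_+\Big],\qquad\phi(t,\chi)=\phi_+(t,\chi)-\phi_+(-t,\chi).$$
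Then $\phi(t,0)=0$. Since $c_j+2^j=c_{j+1}$, we also have $\phi(t,1)=t$ for $|t|\le T$. On each affine piece,
$$|\partial_t\phi|\le1,\qquad|\partial_\chi\phi|\le\omega(t):=\sum_{j=0}^J2^j\,\mathbf 1\{|t|>c_j\}.$$

Let $\Omega(t)=\sum_{j=0}^J2^j(|t|-c_j)_+=\int_0^{|t|}\omega$, and let $\bar t=\min(|t|,T)$. For $j\le J$ and $|t|\in(c_j,c_{j+1}]$, we have $\omega(t)=c_{j+1}=2c_j+1$. For $|t|>T$, we have $\omega(t)=T$. Hence $\bar t\le\omega(t)\le2\bar t+1$, and so
$$\bar t^{\,2}/2\le\Omega(t)\le t^2+|t|,\qquad\omega(t)^2\le8\bar t^{\,2}+2\le16\,\Omega(t)+2 .\tag{3}$$

Set $V(a)=\sum_i\Omega(a_i)$, and define
$$\chi(a,w)=\Big(1-\big(1-4|w|_1/m\big)_+-\big(V(a)/m-12\big)_+\Big)_+,\qquad G_i(a,w)=\phi\big(a_i,\chi(a,w)\big).$$
Three hidden layers compute $\chi$ and a fourth computes $\phi$. Inputs are carried forward using $t=t_+-(-t)_+$. This takes $O(m+r(J+1))$ units.

We have $\chi(a,0)=0$, so $G(a,0)=0$. If $|a|^2\le8m$, then every $|a_i|\le T$, and (3) gives $V(a)\le8m+\sqrt{2m\cdot8m}=12m$. If also $|w|_1\ge m/4$, then $\chi=1$ and $G(a,w)=a$.

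It remains to bound the Jacobian almost everywhere. On $\{\chi=0\}$, the map $G$ vanishes. On $\{\chi>0\}$, we have $V(a)<13m$, so (3) gives $\sum_i\omega(a_i)^2\le212m$. It follows that $|\nabla\chi|^2\le(16+212)/m$ there. The Jacobian of $G$ is the sum of a diagonal block of norm at most one and the rank-one matrix $(\partial_\chi\phi(a_i,\chi))_i\,\nabla\chi^\top$. Its norm is at most $1+\sqrt{212\cdot228}<221$. ∎

*Proof of Theorem 1.* The CS decomposition (Paige and Wei, 1994) states that
$$R=\mathrm{diag}(U_1,V_1)\,R_0\,\mathrm{diag}(U_2,V_2),$$
where $U_1,U_2\in O(p)$ and $V_1,V_2\in O(q)$. The matrix $R_0$ rotates each plane $(z_i,s_i)$, for $i\le\min(p,q)$, by an angle $\theta_i\in[0,\pi/2]$, and fixes the other coordinates. The outer factors preserve both latent distributions, so it suffices to treat $R_0$ with $Q=I$.

Let $m=\lfloor q/2\rfloor$. Split the indices $i\le\min(p,q)$ into those with $i\le m$ and those with $i>m$. Each part $I$ has at most $2m$ elements and omits at least $m$ salient indices. Let $w$ consist of $m$ salient coordinates with indices outside $I$. Define $v_I$ by three successive updates of the coordinates $i\in I$:
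$$z_i\leftarrow z_i-\tan(\theta_i/2)\,s_i,\qquad s_i\leftarrow s_i+\sin(\theta_i)\,G_i(z_I,w),\qquad z_i\leftarrow z_i-\tan(\theta_i/2)\,s_i .$$
No update modifies the coordinates that its increment depends on, so each is inverted by reversing the sign of the increment. Thus $v_I$ and $v_I^{-1}$ have four hidden layers and Lipschitz constants bounded by an absolute constant. If $s=0$, all three updates are trivial.

Let $a$ be the value of $z_I$ after the first update. If $G(a,w)=a$, then $v_I$ performs the rotations indexed by $I$, because
$$\begin{pmatrix}1&-\tan\frac\theta2\\0&1\end{pmatrix}\begin{pmatrix}1&0\\\sin\theta&1\end{pmatrix}\begin{pmatrix}1&-\tan\frac\theta2\\0&1\end{pmatrix}=\begin{pmatrix}\cos\theta&-\sin\theta\\\sin\theta&\cos\theta\end{pmatrix}.$$

For a standard Gaussian input, the $a_i$ are independent centered Gaussians of variance at most $2$. The Chernoff bound gives
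$$\mathbb P(|a|^2>8m)\le\mathbb P(\chi^2_{2m}>4m)\le(2/e)^m .$$
From (1) and $m!\ge(m/e)^m$, we obtain
$$\mathbb P(|w|_1<m/4)\le\Big(\frac{e}{2\sqrt{2\pi}}\Big)^m\le(2/e)^m .$$

Let $v$ be the composition of the two maps $v_I$. Items 1 and 2 hold by construction. Since the first set of rotations preserves the Gaussian distribution, a union bound shows that $v$ differs from $R_0$ with probability at most $4(2/e)^m\le5e^{-q/7}$. ∎

### B.3 Proof of Corollary 1

Let $r=\min(p,q)$, let $R$ exchange $z_i$ and $s_i$ for $i\le r$, and take $v$ from Theorem 1. Draw $(\tilde z,\tilde s)$ from the prior and set $(z,s)=R(\tilde z,\tilde s)$. On an event $A$ of probability at least $1-\varepsilon_q$, we have $\tilde f(\tilde z,\tilde s)=f(z,s)$.

The matrix $\mathbb E[z\tilde z^\top]$ is an orthogonal projector of rank $p-r$. Hence $\mathbb E|Qz-Q'\tilde z|^2\ge2p-2(p-r)=2r$ for all $Q,Q'\in O(p)$. Given an encoder $e$, choose $Q$ and $Q'$ attaining its two losses. By (2),
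$$\ell_f(e)+\ell_{\tilde f}(e)\ge\tfrac12\,\mathbb E\big[|Qz-Q'\tilde z|^2\,\mathbf 1_A\big]\ge r\big(1-\sqrt{3\varepsilon_q}\big)_+ .$$
The two laws of the training data have a common part of mass at least $(1-N_t\varepsilon_q)_+$. Integrating over this common part shows that the two risks sum to at least $r(1-\sqrt{3\varepsilon_q}-N_t\varepsilon_q)$. ∎

## C. Proofs for the Threshold for Sharing a Decoder

### C.1 Preliminary Results

We rely on four classical results. Here $W_2$ is the quadratic Wasserstein distance.

**Extension** (Kirszbraun, 1934). An $L$-Lipschitz map from a subset of $\mathbb R^n$ to $\mathbb R^d$ has an $L$-Lipschitz extension to $\mathbb R^n$.

**Transport inequality** (Talagrand, 1996). If $\mu$ is the standard Gaussian distribution on a subspace, then $W_2(\nu,\mu)^2\le2\,\mathrm{KL}(\nu\,\|\,\mu)$ for every probability measure $\nu$. In particular,
$$\nu\le\mu/m\quad\Longrightarrow\quad W_2(\nu,\mu)\le\sqrt{2\log(1/m)} .\tag{4}$$

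**Duality** (Strassen, 1965; Villani, 2003, Theorem 1.27). For a closed set $\Gamma\subset\mathbb R^n\times\mathbb R^n$,
$$\sup_\pi\pi(\Gamma)=\inf\big\{\mu_0(A_0^c)+\mu_1(A_1^c):(A_0\times A_1)\cap\Gamma=\emptyset\big\},\tag{5}$$
where $\pi$ ranges over couplings of $\mu_0$ and $\mu_1$, and $A_0,A_1$ over Borel sets. By inner regularity, the sets may be taken compact.

**Interpolation** (Munkres, 1966, §9). A finite simplicial complex has arbitrarily fine subdivisions in which the ratio of inradius to diameter is uniformly bounded below. On such a simplex of diameter $h$, the affine interpolant of a $C^2$ map approximates the map and its Jacobian within $O(h)$. The implied constant depends only on that ratio, the dimensions and the $C^2$ norm.

### C.2 Proof of Theorem 2

For distributions $\nu_0,\nu_1$ with finite second moments, define
$$\Phi(\nu_0,\nu_1)=\sup\Big\{\|g_1(Y_1)-g_0(Y_0)\|-L\|Y_1-Y_0\|\Big\},$$
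where the supremum is over couplings of $Y_0\sim\nu_0$ and $Y_1\sim\nu_1$.

Any such coupling can be extended by variables $Y_i'\sim\mu_i$ with $\|Y_i-Y_i'\|=W_2(\nu_i,\mu_i)$, by sampling from the conditional laws of optimal couplings. Replacing $Y_i$ by $Y_i'$ changes each of the two terms by at most $L\sum_iW_2(\nu_i,\mu_i)$. The same holds with the roles reversed, so
$$|\Phi(\nu_0,\nu_1)-\Phi(\mu_0,\mu_1)|\le2L\big(W_2(\nu_0,\mu_0)+W_2(\nu_1,\mu_1)\big).\tag{6}$$

Every coupling of $\mu_0$ and $\mu_1$ has $\|Y_1-Y_0\|\ge\sqrt\Delta$. Consequently,
$$\Phi(\mu_0,\mu_1)\le-\eta L\sqrt\Delta\ \text{ if }L>L_*,\qquad\Phi(\mu_0,\mu_1)\ge\eta L\sqrt\Delta\ \text{ if }L<L_* .\tag{7}$$

**Part (a).** Consider the closed set
$$\Gamma=\big\{(y_0,y_1):|g_1(y_1)-g_0(y_0)|\ge L|y_1-y_0|\big\}.$$
Let $\pi$ be a coupling of $\mu_0$ and $\mu_1$ with $m=\pi(\Gamma)>0$, and let $\nu_0,\nu_1$ be the marginals of $\pi(\cdot\mid\Gamma)$. Then $\nu_i\le\mu_i/m$ and $\Phi(\nu_0,\nu_1)\ge0$. By (4), (6) and (7),
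$$\eta\sqrt\Delta\le4\sqrt{2\log(1/m)},\qquad\text{that is,}\qquad m\le e^{-\eta^2\Delta/32}.$$

By (5), there are compact sets $A_0,A_1$ such that $A_0\times A_1$ avoids $\Gamma$ and $\mu_0(A_0^c)+\mu_1(A_1^c)\le2e^{-\eta^2\Delta/32}$. By compactness, they have open neighborhoods $U_0,U_1$ whose product also avoids $\Gamma$. These neighborhoods are disjoint, because $\Gamma$ contains the diagonal. The map equal to $g_i$ on $U_i$ is therefore well defined and $L$-Lipschitz. Let $F$ be a Kirszbraun extension of it.

Now suppose that the $g_i$ are piecewise affine. Fix smooth functions $\chi_i$ with values in $[0,1]$, compactly supported in $U_i$ and equal to one near $A_i$. Let $F_\kappa$ be a mollification of $F$ within uniform distance $\kappa$ of $F$, and put
$$F'=(1-\chi_0-\chi_1)F_\kappa+\chi_0g_0+\chi_1g_1 .$$
The Jacobian of $F'$ is a convex combination of matrices of norm at most $L$, plus $\sum_i(g_i-F_\kappa)\nabla\chi_i^\top$. The last term is $O(\kappa)$, because $g_i=F$ on $U_i$. For small $\kappa$, the Lipschitz constant of $F'$ is thus less than $L'$.

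Triangulate a cube containing $A_0\cup A_1$ so that both $g_i$ are affine on each simplex. Then $F'$ is smooth on each simplex. On a sufficiently fine subdivision as in Appendix C.1, the affine interpolant of $F'$ is $L'$-Lipschitz. It equals $g_i$ on every simplex that meets $A_i$, since $F'=g_i$ is affine there. Precomposing with coordinatewise clipping onto the cube gives the required map on $\mathbb R^n$.

**Part (b).** Let $m_i=\mu_i(|F-g_i|\le\tau)$, which we may assume positive. Let $\nu_i$ be $\mu_i$ conditioned on this event. Since $F$ is $L$-Lipschitz, $\Phi(\nu_0,\nu_1)\le2\tau=\eta L\sqrt\Delta/2$. By (4), (6) and (7),
$$\eta\sqrt\Delta\le4\Big(\sqrt{2\log(1/m_0)}+\sqrt{2\log(1/m_1)}\Big)\le8\sqrt{\log\frac1{m_0m_1}},$$
which is the claim. ∎

### C.3 Proof of Corollary 2

Write $Y_1=(\tilde z,\tilde s)$ and $Y_0=(\zeta,0)$. For any coupling, expanding the squares gives
$$\begin{aligned}L^2\|Y_1-Y_0\|^2-\|g_1(Y_1)-g_0(Y_0)\|^2={}&L^2q'-q+2\sum_{i\le r}\Big(L^2-1-\mathbb E\big[(L^2\tilde z_i-\tilde s_i)\zeta_i\big]\Big)\\&+(L^2-1)\sum_{r<i\le p}\mathbb E(\tilde z_i-\zeta_i)^2+L^2\sum_{p<i\le p'}\mathbb E(\tilde z_i-\zeta_i)^2 .\end{aligned}$$
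The second line is nonnegative, and $\mathbb E[(L^2\tilde z_i-\tilde s_i)\zeta_i]\le\sqrt{L^4+1}$. Both bounds are attained by taking $\zeta_i=(L^2\tilde z_i-\tilde s_i)/\sqrt{L^4+1}$ for $i\le r$ and $\zeta_i=\tilde z_i$ otherwise, which defines a standard Gaussian vector. The minimum over couplings is therefore
$$L^2q'-q-2r\big(\sqrt{L^4+1}-L^2+1\big).$$
It is nonnegative exactly when $L_*\le L$. ∎

## D. Proof of the Worst-case Entanglement Formula

### D.1 Proof of Theorem 3(a)

Let $X=F(\xi)$ and $X'=F'(\xi')$ be $L$-Lipschitz functions of standard Gaussian vectors, with $\mathrm{TV}(X,X')\le\delta<1$. Normalize the common part of their laws to a probability measure $\nu$. Its density $\varphi$ with respect to the law of $X$ is at most $1/(1-\delta)$. Reweighting the law of $\xi$ by $\varphi\circ F$ gives a probability measure whose image under $F$ is $\nu$. By (4), the $W_2$ distance between $\nu$ and the law of $X$ is at most $L\sqrt{2\log(1/(1-\delta))}$. The same holds for $X'$, so
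$$W_2(X,X')\le L\sqrt{8\log\tfrac1{1-\delta}} .$$

Applying this to the target and to the background, we obtain
$$\|v_s(\tilde z,\tilde s)\|\ge\sqrt q-\lambda,\qquad\|v_s(\tilde z,0)\|\le\lambda,\qquad\|v_z(\tilde z,\tilde s)\|,\ \|v_z(\tilde z,0)\|\le\sqrt p+\lambda .$$
The last two bounds give $\mathcal E(v)\le4p+8\lambda\sqrt p+4\lambda^2$. The first two, together with the Lipschitz property, give
$$L^2q'\ge\|v(\tilde z,\tilde s)-v(\tilde z,0)\|^2\ge\mathcal E(v)+(\sqrt q-2\lambda)_+^2\ge\mathcal E(v)+q-4\lambda\sqrt q .$$
If $B=4p$, then $2\sqrt p\le L\sqrt{q'}$, and the first estimate proves the claim. Otherwise the second does. ∎

### D.2 Proof of Theorem 3(b)

Write $n=q'$. Implied constants depend only on $L$ and $\eta$. Fix $1<\ell<\ell'<L$ with $L^2-\ell^2\le\eta/2$, and let
$$r=\min\big\{p,\ \lfloor(\ell^2n-q)/4\rfloor\big\}.$$
Let $a$ be the first $r$ coordinates of $\tilde z$, and write $\tilde s=(s,u)$ with $s\in\mathbb R^q$. The map $v$ will copy the next $p-r$ coordinates of $\tilde z$ and discard the last $p'-p$. It suffices to construct an $L$-Lipschitz network of $x=(a,s,u)$ that returns $(a,s)$ on typical background inputs and $(-a,s)$ on typical target inputs.

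**A Three-dimensional Problem.** Put $\alpha=\sqrt{r/n}$ and $\beta=\sqrt{q/n}$, so that $4\alpha^2+\beta^2\le\ell^2$. The typical values of $y(x)=(|a|,|s|,|u|)/\sqrt n$ on the background and on the target are
$$P_0=(\alpha,0,0),\qquad P_1=\big(\alpha,\beta,\sqrt{1-\beta^2}\big).$$
Fix $0<\rho\le1/12$ with $(\ell+6\rho)/(1-6\rho)\le\ell'$, and let $M=L+4$. Let $U_i\subset\mathbb R^3$ be the union of the closed balls of radius $3\rho$ around the images of $P_i$ under sign changes of the coordinates. Define
$$\psi(y)=(y_1,y_2)\ \text{ on }U_0,\qquad\psi(y)=(-y_1,y_2)\ \text{ on }U_1,\qquad\psi(y)=0\ \text{ for }|y|\ge M .$$

This map is $\ell'$-Lipschitz. Indeed, it is $1$-Lipschitz on each of the three sets. A point of $U_0$ and a point of $U_1$ are at distance at least $1-6\rho$, while their images are at distance at most $\ell+6\rho$. Finally, on $U_0\cup U_1$ we have $|\psi(y)|\le|y|\le M/2$.

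Extend $\psi$ by Kirszbraun's theorem. Replace it by the average of $\mathrm{diag}(\epsilon_1,\epsilon_2)\,\psi(\epsilon_1y_1,\epsilon_2y_2,\epsilon_3y_3)$ over $\epsilon\in\{\pm1\}^3$, which preserves the prescribed values. Then convolve with a fixed radial mollifier of radius $\rho$. The resulting map, still denoted $\psi$, has the following properties:

- It is smooth and $\ell'$-Lipschitz, and its derivatives of each fixed order are $O(1)$.
- It keeps the prescribed values within $2\rho$ of $P_0$ and of $P_1$, and vanishes for $|y|\ge M+1$.
- Its component $\psi_j$ is odd in $y_j$ and even in the other two variables.

It follows that
$$\psi_j(y)=y_j\,A_j(y_1^2,y_2^2,y_3^2),\qquad j=1,2,$$
where $A_j$ has $C^2$ norm $O(1)$ on $[0,\infty)^3$ (Whitney, 1943). To obtain the bound, apply two identities repeatedly in each variable. If $g$ is smooth and odd, then $g(y)/y=\int_0^1g'(ty)\,dt$. If $g(y)=A(y^2)$ is smooth, then $A'(y^2)=\frac12\int_0^1g''(ty)\,dt$. Both right-hand sides are again smooth and even.

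**Lifting to High Dimension.** Define
$$H(x)=\big(A_1(\sigma)\,a,\ A_2(\sigma)\,s\big),\qquad\sigma=(|a|^2,|s|^2,|u|^2)/n .$$
We claim that $H$ is $\ell'$-Lipschitz. Fix the norms of the three blocks of $x$ and of $x'$. Then $\ell'^2|x-x'|^2-|H(x)-H(x')|^2$ is an affine function of $\langle a,a'\rangle$, $\langle s,s'\rangle$ and $\langle u,u'\rangle$. These inner products lie in the box given by Cauchy–Schwarz. At each vertex of the box, the function equals
$$n\big(\ell'^2|y-y'|^2-|\psi(y)-\psi(y')|^2\big)\ge0,$$
where $y=y(x)$ and $y'$ is a sign change of $y(x')$. It is therefore nonnegative on the whole box.

**Conversion to a ReLU Network.** Let $h$ be the reciprocal of a positive integer, chosen below. Implied constants do not depend on $h$. Let $T=\lceil(M+2)\sqrt n\rceil$, and let $K$ be an integer bound on $|A_1|$ and $|A_2|$. We use three affine interpolants on the standard (Kuhn) triangulation of the grid of mesh $h$:

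- $\mathrm{sq}(t)$ interpolates $t^2$ on $[-T,T]$;
- $\hat A_j$ interpolates $A_j$ on $[0,\infty)^3$;
- $\mathrm{pr}(b,t)$ interpolates $bt$ on $[-K,K]\times[-T,T]$.

In $\mathrm{sq}$ and $\mathrm{pr}$, the argument $t$ is first clipped to $[-T,T]$. Note that $\mathrm{pr}(b,t)=bt$ exactly when $b\in\{0,\pm1\}$ and $|t|\le T$. Let $\hat\sigma$ be $\sigma$ with the square of each coordinate replaced by $\mathrm{sq}$. Put $b_j=A_j(\sigma)$ and $\hat b_j=\hat A_j(\hat\sigma)$, and define
$$\hat H(x)=\Big(\big(\mathrm{pr}(\hat b_1,a_i)\big)_{i\le r},\ \big(\mathrm{pr}(\hat b_2,s_i)\big)_{i\le q}\Big).$$

Each interpolant, in dimension $D\le3$, is a linear combination of rescaled translates of the hat function
$$\big(1-\max(0,y_1,\dots,y_D)+\min(0,y_1,\dots,y_D)\big)_+ ,$$
which is a ReLU network of bounded size. The input $x$ has $r+n=O(n)$ coordinates. Hence $\hat H$ has bounded depth and $O(nTh^{-2}+h^{-3})$ units.

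We next bound its Lipschitz constant. If $|x|\ge T$, then $\mathrm{sq}(t)\ge\min(t^2,T^2)$ gives $\sum_j\hat\sigma_j\ge(M+2)^2\ge(M+1)^2+3h$. Hence $\hat b_1=\hat b_2=0$ and $\hat H(x)=0$.

For almost every $x$ with $|x|<T$, we have $|\hat\sigma-\sigma|=O(h^2)$. In operator norm, $D\sigma=O(n^{-1/2})$ and $D\hat\sigma-D\sigma=O(hn^{-1/2})$. Therefore
$$|\hat b_j-b_j|=O(h),\qquad|\nabla b_j|=O(n^{-1/2}),\qquad|\nabla\hat b_j-\nabla b_j|=O(hn^{-1/2}).$$
The first $r$ rows of $DH$ and of $D\hat H$ are, respectively,
$$[\,b_1I_r,\ 0,\ 0\,]+a\,\nabla b_1^\top\qquad\text{and}\qquad[\,\hat b_1I_r+E,\ 0,\ 0\,]+(a+e)\,\nabla\hat b_1^\top .$$
Here $E$ is diagonal, and all entries of $E$ and $e$ are $O(h)$. Since $|a|=O(\sqrt n)$ and $|e|=O(h\sqrt n)$, the two matrices differ by $O(h)$ in operator norm. The same holds for the remaining rows. Thus $\hat H$ is $(\ell'+O(h))$-Lipschitz. It is $L$-Lipschitz for all sufficiently small $h$, independently of $n$.

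**Misfit and Entanglement.** Suppose that $|y(x)-P_i|\le\rho$, which implies $|x|<T$. The vertices of a simplex containing $\hat\sigma$ lie within $O(h)$ of $\sigma$. Their coordinatewise square roots therefore lie within $O(\sqrt h)$ of $y(x)$. Fix $h$, depending only on $L$ and $\eta$, so that this distance is at most $\rho$ and $\hat H$ is $L$-Lipschitz. The network then has $O(n^{3/2})$ units. At all these vertices, $(A_1,A_2)=((-1)^i,1)$. Hence
$$\hat H(x)=\big((-1)^ia,\ s\big)\quad\text{exactly.}$$

The norm of a standard Gaussian vector in $\mathbb R^k$ differs from $\sqrt k$ by more than $1+t$ with probability at most $2e^{-t^2/2}$. So the event $A=\{|y(a,s,u)-P_1|\le\rho\}$ has probability at least $1-Ce^{-cn}$. On $A$, we also have $|y(a,0,0)-P_0|\le\rho$.

On $A$, therefore, $v(\tilde z,\tilde s)$ coincides with a vector distributed as $(z,s)$, and $v(\tilde z,0)$ with a vector distributed as $(z,0)$. This gives $\delta(v)\le Ce^{-cn}$. On the same event, $|v_z(\tilde z,\tilde s)-v_z(\tilde z,0)|^2=4|a|^2$. By (2),
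$$\mathcal E(v)\ge4r\Big(1-\sqrt{3Ce^{-cn}}\Big).$$
Finally, $B-\eta n/2-4\le4r\le L^2n$. Hence $\mathcal E(v)\ge B-\eta n$ once $n$ exceeds a constant depending only on $L$ and $\eta$. ∎
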